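# Marginal Knockoffs for Correlated Mediators with Sharp False Discovery Rate Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff-based mediator selection tests the exposure–mediator path with knockoffs drawn for one mediator at a time. These marginal knockoffs ignore the correlation among mediators, and the available guarantee is asymptotic and requires weak dependence. We study how large the false discovery rate (FDR) can be without that requirement. Suppose the null scores share one distribution and are compared with their knockoffs through the signed maximum. Under positive regression dependence of any strength, the Knockoff+ filter at level $q$ has FDR at most $2q$ in finite samples. The constant 2 is optimal. For $q\le\sqrt5-2$, the worst-case FDR converges to exactly $2q/(1+q)$ as the number $m$ of nulls grows. Under arbitrary dependence the FDR is at most $q(\log m+O(1))$, with the optimal leading constant. The positive dependence bound fails for the difference statistic and for products with mediator–outcome statistics, and we give a mediator selection rule that retains it. The results also apply to target–decoy competition with independent decoys.

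**Keywords**: FDR; high-dimensional mediators; knockoff; positive dependence; target–decoy competition

## 1 Introduction

In imaging and omics studies, a candidate variable is reported as a mediator when it is associated with the exposure (path-a) and, given the exposure and the other candidates, with the outcome (path-b). Candidates such as regional brain volumes share common sources of variation, so their path-a statistics can be strongly correlated.

Wang et al. (2025) proposed Generalized Knockoff Mediator Selection (GKMS), which multiplies one knockoff statistic from each path. Their path-a knockoffs are unusual in being generated separately for each mediator. The joint exchangeability required by Barber and Candès (2015) and Candès et al. (2018) is therefore lost, and the GKMS theorem assumes weak dependence and a diverging number of mediators. The accompanying simulations, however, report FDR control under compound symmetry with correlation up to 0.9. This raises our question: *how large can the FDR be when the original scores are strongly dependent and their knockoffs are independent?*

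The same competition is used in proteomics as target–decoy competition (Elias and Gygi, 2007). Its finite-sample theory assumes independence (He et al., 2018), or exchangeability of each null score with its control given all other scores (Lee et al., 2026). With independent controls, the second condition also forces the null scores to be independent.

Results under strong dependence are largely negative. For a fixed ordering of exchangeable null p-values and cutoff $1/2$, the sharp bound of Li and Candès (2021) is $(1+q)/2$. Zhang (2026) showed that the Knockoff+ threshold has limiting FDR $1/2$ for positively equicorrelated Gaussian signed scores. Those scores satisfy positive regression dependence on a subset (PRDS), and his corrections require information on the joint law of the signs. A positive result under PRDS is due to Gao and Zhao (2023), for a different procedure that pools independent controls into empirical p-values. In a competition, a control is counted only when it beats its own partner, so the control count inherits the dependence.

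We show that independence of the knockoffs protects the competition. Our contributions are as follows.

1. We prove $\mathrm{FDR}\le2q$ under PRDS for the unmodified Knockoff+ filter with signed-maximum statistics and a common null distribution. We know of no earlier bound proportional to $q$ in this setting.
2. We identify the limiting worst case as $2q/(1+q)$ for $q\le\sqrt5-2\approx0.236$.
3. We give a dimension-free bound when only the nulls are positively dependent, and a first-order sharp bound under arbitrary dependence. The PRDS and arbitrary dependence bounds are the competition analogues of the two theorems of Benjamini and Yekutieli (2001).
4. We derive a finite-sample guarantee for mediator selection, and show that the product statistic has no such guarantee under PRDS.

## 2 Method

### 2.1 Model settings

Let $X$ be the exposure, $Y$ the outcome, $M_1,\dots,M_p$ the candidate mediators and $\mathbf V$ the confounders. Following Wang et al. (2025), define

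$$\mathcal H_a=\{j:M_j\perp\!\!\!\perp X\mid\mathbf V\},\qquad \mathcal H_b=\{j:Y\perp\!\!\!\perp M_j\mid M_{-j},X,\mathbf V\}.$$

The non-mediators form the set $\mathcal H=\mathcal H_a\cup\mathcal H_b$. A selection $\widehat S$ has

$$\mathrm{FDR}=\mathbb E\left[\frac{|\widehat S\cap\mathcal H|}{|\widehat S|\vee1}\right].$$

We write $\mathrm{FDR}_a$ for this quantity with $\mathcal H_a$ in place of $\mathcal H$. Let $m=|\mathcal H_a|\ge1$.

Each mediator has a path-a score $Z_j$ and a knockoff score $\widetilde Z_j$. All scores take values in an open interval of positive numbers, and large scores indicate association.

**Assumption 1.** The scores $\widetilde Z_1,\dots,\widetilde Z_p$ are mutually independent and independent of $\mathbf Z=(Z_1,\dots,Z_p)$. For every $j\in\mathcal H_a$, both $Z_j$ and $\widetilde Z_j$ have distribution function $G$, which does not depend on $j$ and is continuous and strictly increasing on that interval.

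The function $G$ need not be known. All assumptions may be read conditionally on the observed exposures and confounders.

**Remark 1.** Draw each knockoff column afresh from the law of $M_j$ given $\mathbf V$, and score it in the same way as the original column, in a separate fit. (GKMS fits the two columns together.) Then Assumption 1 holds once the scores are standardized to a common null law. With continuous mediators and no confounders, no model is needed: permute each column independently, and use a common rank statistic after a randomized probability transform.

### 2.2 Preliminaries

**Definition 1 (PRDS).** A vector $\mathbf Z$ is PRDS on an index set $J$ if $\mathbb P(\mathbf Z\in A\mid Z_j=z)$ is nondecreasing in $z$ for every $j\in J$ and every increasing set $A$.

The property passes to subvectors.

**Definition 2 (Marginal filter).** For statistics $\mathbf W$ and $q\in(0,1)$, the Knockoff+ threshold is the smallest nonzero value $w$ among the $|W_j|$ such that

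$$1+\#\{j:W_j\le-w\}\le q\,\#\{j:W_j\ge w\},$$

and is $\infty$ if there is none. The Knockoff+ filter selects $\{j:W_j\ge w\}$. The *marginal filter* is this filter applied to

$$W_j^a=\max(Z_j,\widetilde Z_j)\,\operatorname{sign}(Z_j-\widetilde Z_j).$$

For path-b we take any statistics $\mathbf W^b$ with the usual *sign-flip property*: given all magnitudes and the signs outside $\mathcal H_b$, the nonzero signs in $\mathcal H_b$ are independent fair coins. Let $s$ be the Knockoff+ threshold of $\mathbf W^b$ at any fixed level, and put $S^+=\{j:W^b_j\ge s\}$ and $S^-=\{j:W^b_j\le-s\}$. Barber and Candès (2015) proved that

$$\mathbb E\left[\frac{|S^+\cap\mathcal H_b|}{1+|S^-\cap\mathcal H_b|}\right]\le1.\tag{1}$$

### 2.3 Mediator selection algorithm

Fix levels $q_0,q_a,q_b\in(0,1)$, and split the data into two independent parts.

- Step 1: **Screen on path-b.** From the first part, compute $\mathbf W^b$ and the sets $S^+$ and $S^-$ at level $q_0$.
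- Step 2: **Score path-a.** From the second part, compute $Z_j$ and $\widetilde Z_j$ for $j\in S^+$.
- Step 3: **Filter on path-a.** Run the marginal filter at level $q_a$ on $S^+$, obtaining $\widehat S_a$.
- Step 4: **Check the path-b error.** Report $\widehat S_a$ if $1+|S^-|\le q_b|\widehat S_a|$. Otherwise report nothing.

A nonempty selection passes Step 4 whenever it retains at least a fraction $q_0/q_b$ of $S^+$.

### 2.4 Theoretical results

Assumption 1 is in force throughout. Theorems 1–3 concern the marginal filter at level $q$.

**Theorem 1.** If $\mathbf Z$ is PRDS on $\mathcal H_a$, then for every $p$ and every $q\in(0,1)$,

$$\mathrm{FDR}_a\le\frac{2m}{m+1}\,q.$$

Let $\mathrm{FDR}^*_m(q)$ be the supremum of $\mathrm{FDR}_a$ over all $p\ge m$ and all models covered by Theorem 1 that have $m$ nulls.

**Theorem 2.** For every $q\in(0,1)$, $\liminf_{m\to\infty}\mathrm{FDR}^*_m(q)\ge2q/(1+q)$. If $q\le\sqrt5-2$, then

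$$\lim_{m\to\infty}\mathrm{FDR}^*_m(q)=\frac{2q}{1+q}.$$

Thus no bound $Cq$ with $C<2$ holds for all $m$ and $q$. At the level $q=0.2$ used by Wang et al. (2025), the limit is $1/3$.

**Theorem 3.**

(a) Suppose only that $(Z_j)_{j\in\mathcal H_a}$ is PRDS on $\mathcal H_a$, with arbitrary dependence between null and nonnull scores. For $q\le1/2$,

$$\mathrm{FDR}_a\le2q\Big(1+\log\frac1{2q}\Big).$$

(b) Under arbitrary dependence within $\mathbf Z$,

$$\mathrm{FDR}_a\le q\min\Big\{2\sum_{i=1}^m\frac1i,\ \log m+42\Big\}.$$

If $m\to\infty$ and $q\log m\to\zeta\in(0,\infty)$, the worst case over all dependence structures converges to $\min(\zeta,1)$.

**Theorem 4.** If $\mathbf Z$ is PRDS on $\mathcal H_a$ and $\mathbf W^b$ has the sign-flip property, the algorithm of Section 2.3 satisfies

$$\mathrm{FDR}\le2q_a+q_b.$$

Under the weaker conditions of Theorem 3, the term $2q_a$ is replaced by the corresponding bound at level $q_a$.

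Theorem 4 places no restriction on the outcome model. The proofs are in Web Appendix B, and rest on a representation of the competition given in Web Appendix A.

## 3 Examples

The following settings are evaluated analytically. In Settings 2–4 all hypotheses are null, so the FDR is the probability of selecting anything. Write $U_j=1-G(Z_j)$.

**Setting 1: Gaussian path-a.** In the linear path-a model with Gaussian errors of known variances, the standardized exposure coefficients are jointly Gaussian. One-sided scores are PRDS when the error correlations are nonnegative (Benjamini and Yekutieli, 2001), so Theorem 1 applies.

Under compound symmetry with $0\le\rho<1$, the absolute null coefficients have a multivariate totally positive density (Karlin and Rinott, 1981), which implies PRDS. For two-sided scores, Theorem 3(a) therefore applies with any signals, and Theorem 1 applies under the global null.

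**Setting 2: A shared latent state.** Fix $0<a<2q/(1+q)$. With probability $a$, draw all $U_j$ independently and uniformly from $(0,a)$. Otherwise draw them independently and uniformly from $(a,1)$. Each $U_j$ is uniform, and the law of the others is stochastically increasing in $U_j$, so PRDS holds.

In the first state, the fractions of negative and positive statistics converge to $a/2$ and $1-a/2$. Since $a/2<q(1-a/2)$, we obtain $\liminf_m\mathrm{FDR}_a\ge a$.

**Setting 3: The difference statistic.** Let $Z_1=\dots=Z_p=Z$ have the law of $|N(0,1)|$. These scores are PRDS. Apply Knockoff+ to the differences $Z_j-\widetilde Z_j$.

Given $Z=z>1$, consider the cutoff $z-1$. As $p\to\infty$, the fraction of statistics above it converges to $G(1)>1/2$. The fraction below its negative converges to $1-G(2z-1)\le e^{-(2z-1)^2/2}$. Hence

$$\liminf_{p\to\infty}\mathrm{FDR}_a\ge\mathbb P\Big(2Z>1+\sqrt{2\log(2/q)}\Big)=q^{1/4+o(1)}\qquad(q\to0).$$

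No bound proportional to $q$ is possible. At $q=0.01$, the cutoff $z-0.3$ for $z\ge1.7$ gives a limiting FDR above $0.089$, whereas Theorem 1 bounds the marginal filter by $0.02$.

**Setting 4: Products with path-b statistics.** Take $L$ independent blocks, where block $l$ has $n^l$ coordinates sharing one score. These scores are again PRDS. Let the path-b statistic equal $\delta^l$ throughout block $l$, and multiply it by either $W^a_j$ or $Z_j-\widetilde Z_j$.

For fixed $n$ and $\delta\to0$, the products are ordered in magnitude by block with probability tending to one. As $n\to\infty$, the fraction of negative signs in the first $l$ blocks converges to the uniform value $U$ of block $l$. The filter therefore selects whenever some block has $U<q/(1+q)$. This has probability $1-(1+q)^{-L}$, so the FDR can be arbitrarily close to one.

Settings 3 and 4 lie outside the weak dependence assumption of GKMS. They explain why our algorithm uses the signed maximum and does not rank by path-b magnitudes in Step 3.

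## 4 Discussions

When the scores are independent, neither the form of the antisymmetric statistic nor the scale of each score affects validity. Under strong dependence both matter. With a common null law and the signed maximum, positive dependence costs at most a factor of two, and changing either ingredient can remove that protection.

Theorem 1 describes an existing filter, and we make no claim that it is the most powerful use of the knockoffs. If every knockoff score has law $G$, the pooled procedure of Gao and Zhao (2023) controls the FDR at level $q$ under PRDS. Theorem 2 then measures the worst-case price of pairing the controls instead of pooling them.

We have not determined whether $2q/(1+q)$ is an upper bound for every finite $m$, or the limit when $q>\sqrt5-2$. In those cases our upper bound is that of Theorem 1. Theorem 4 also retains data splitting and requires valid path-b statistics.

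## Web Appendix A: Details of the representation

### A.1: The uniform scale

Put $U_j=1-G(Z_j)$ and $\widetilde U_j=1-G(\widetilde Z_j)$. Under PRDS, $\mathbb E[\varphi(\mathbf U)\mid U_j\le a]$ is nonincreasing in $a>0$ for every null $j$ and every bounded nonincreasing $\varphi$.

Say that $j$ *wins* at time $U_j$ if $U_j<\widetilde U_j$, and *loses* at time $\widetilde U_j$ if $\widetilde U_j<U_j$. Let $T^+(t)$ and $T^-(t)$ count the wins and losses in $[0,t]$. Let $N^+(t)$ and $N^-(t)$ be the same counts within $\mathcal H_a$. The number of selections is

$$R=\max\{T^+(t):1+T^-(t)\le qT^+(t),\ 0\le t<1\},\qquad\max\emptyset=0.\tag{2}$$

When $R\ge1$, let $\tau$ be the time of the last selected win. The false discovery proportion (FDP) and the null losses satisfy

$$\mathrm{FDP}=N^+(\tau)/R,\qquad N^-(\tau)+1\le\lfloor qR\rfloor.\tag{3}$$

A null is *open* until it wins or loses, at which point it *closes*. The *record* lists which nulls closed, when, and with which result. The record and the nonnull scores determine the selection.

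### A.2: An order-statistic clock

Fix the null values $(u_j)$ of $\mathbf U$. Let $\gamma_1<\dots<\gamma_m$ be the order statistics of $m$ independent uniforms, with $\gamma_0=0$ and $\gamma_{m+1}=1$. Let $\pi$ be an independent uniformly random ordering of the nulls. Generate a record forward in time using the clock

$$x(t)=(1-t)\int_0^t\frac{\gamma_{m+1-N^+(s)}}{(1-s)^2}\,ds,\qquad0\le t<1,\tag{4}$$

and two rules.

- When $x$ reaches $\gamma_{N^-+1}$, the first open null in the order $\pi$ loses.
- A null $j$ still open at time $u_j$ wins.

At equal times a loss is processed first, and tied wins are processed one at a time by index.

The clock is continuous and is linear between wins, with right slope

$$v(t)=\frac{\gamma_{m+1-N^+(t)}-x(t)}{1-t},\qquad v(0)=1.\tag{5}$$

Thus losses use up the order statistics from below, and wins use them up from above. If no null is open, then $m+1-N^+=N^-+1$, and the clock reaches $\gamma_{N^-+1}$ only at time 1. The construction is therefore well defined, and

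$$\gamma_{N^-(t)}\le x(t)<\gamma_{N^-(t)+1}\qquad(t<1).\tag{6}$$

The ratios $\xi_k=\gamma_k/\gamma_{k+1}$ are independent $\mathrm{Beta}(k,1)$ variables, and $\gamma_k=\xi_k\cdots\xi_m$. Consequently $w_k=(m+1)\gamma_k/k$ has mean one and satisfies

$$\mathbb E[w_k\mid\xi_l,\dots,\xi_m]=w_l\qquad(1\le k\le l\le m+1).\tag{7}$$

## Web Appendix B: Proofs

### B.1: Technical Lemmas

**Lemma B1.** For fixed $(u_j)$, the constructed record has the same law as the original record. Let $n_i$ be the number of open nulls just before the $i$th null win. Then

$$v(t)=\prod_{i\le N^+(t)}B_i,$$

where, given the whole record, the $B_i$ are independent $\mathrm{Beta}(n_i,1)$ variables.

*Proof.* Let $B_i$ be the factor by which the $i$th win multiplies the slope. We use induction over closures. Suppose $n$ nulls are open at the current time $t$. Condition on the record and the $B_i$ so far; these determine $x(t)$ and $\gamma_{m+1-N^+}$. The induction hypothesis has two parts:

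- The points $\gamma_{N^-+1},\dots,\gamma_{m-N^+}$ are the order statistics of $n$ independent uniforms on $(x(t),\gamma_{m+1-N^+})$.
- Independently of these points, $\pi$ orders the open nulls uniformly.

Both hold at time 0. The current linear piece of the clock, extended to time 1, maps $(t,1)$ onto the interval above. So the next loss, unless a win intervenes, occurs at the minimum of $n$ uniforms on $(t,1)$ and falls on a uniformly chosen open null. The original record has the same transition law, because the knockoff values of its open nulls are independent uniforms on $(t,1)$.

If the loss comes first, the other $n-1$ points are uniform above the smallest one, and the remaining nulls are still uniformly ordered. If a win comes first, at time $t'$, the $n$ points are uniform between $x(t')$ and the old upper endpoint. The largest becomes the new endpoint. By (5), the slope is multiplied by its relative position in that interval, which is $\mathrm{Beta}(n,1)$. The other points are uniform below it, and nothing about $\pi$ is revealed. This completes the induction.

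The transitions of the record do not involve the earlier $B_i$, and the conditional law of $B_i$ depends only on $n_i$. The joint law therefore factors as claimed. ∎

Such beta products also occur in the Bayesian bootstrap for censored data (Lo, 1993). From now on we use the constructed record, with $(\gamma,\pi)$ independent of $\mathbf U$ and of the nonnull knockoffs. Let $\mathcal G$ be generated by $\mathbf U$, the nonnull knockoffs and the record.

The next lemma uses the function $(2-y)_+$, which also underlies the validity of twice the average of p-values (Rüschendorf, 1982).

**Lemma B2.** On $\{R\ge1\}$, let $K=\min(\lfloor qR\rfloor,m+1)$. Then

$$\mathrm{FDP}\le\frac qK\sum_{j\in\mathcal H_a}\mathbb E\big[(2-U_j/\gamma_K)_+\mid\mathcal G\big].$$

*Proof.* Let $N=N^+(\tau)$, and assume $N\ge1$. Put $Q(t)=1-N^+(t)/N$. Then $\mu=\int_0^\tau Q(t)\,dt$ is the mean of $U_j$ over the $N$ false discoveries.

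For $i\le N$ we have $n_i\ge N-i+1$. Whenever $Q(t)>0$, Lemma B1 gives

$$\mathbb E\Big[\frac1{v(t)}\,\Big|\,\mathcal G\Big]=\prod_{i\le N^+(t)}\frac{n_i}{n_i-1}\le\prod_{i\le N^+(t)}\frac{N-i+1}{N-i}=\frac1{Q(t)}.$$

By Cauchy–Schwarz, $\mu^2\le x(\tau)\int_0^\tau Q^2/v$. By (3) and (6), $x(\tau)<\gamma_K$. Therefore

$$\mathbb E[1/\gamma_K\mid\mathcal G]\le\mu^{-2}\int_0^\tau Q(t)\,dt=1/\mu.$$

Keep only the false discoveries in the sum and drop the positive parts. The sum is then at least $2N-N\mu/\mu=N$. Finally, $1/R\le q/K$. ∎

**Lemma B3.** With $\pi$ and the nonnull knockoffs fixed, $R$ is nonincreasing in $\mathbf U$ and nondecreasing in $\xi=(\xi_1,\dots,\xi_m)$.

*Proof.* Compare inputs $\bar u\le u$ and $\bar\xi\ge\xi$, marking the quantities built from $(\bar u,\bar\xi)$ with a bar. Label the nulls in the order $\pi$.

*Step 1: if $\bar N^-\le N^-$ on $[0,t]$, then $\bar N^+(t)\ge N^+(t)$.*

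Let $t_k$ and $I_k$ be the time and label of the $k$th null loss, with $I_0=0$. After that loss, all labels up to $I_k$ are closed and no larger label has lost. Thus

$$I_k=\min\{i>I_{k-1}:u_i\ge t_k\}.$$

For $k\le\bar N^-(t)$ we have $t_k\le\bar t_k$. Induction gives $I_k\le\bar I_k$, because $\bar I_k>\bar I_{k-1}\ge I_{k-1}$ and $u_{\bar I_k}\ge\bar u_{\bar I_k}\ge\bar t_k\ge t_k$.

Define $O_k=k+\#\{i>I_k:u_i>t\}$. Then $\bar O_k\le O_k$ for $k\le\bar N^-(t)$. Also, $O_k$ is nondecreasing for $k\le N^-(t)$, since labels strictly between $I_{k-1}$ and $I_k$ have $u_i<t_k\le t$. The value $O_{N^-(t)}$ counts the nulls that have lost or are open at time $t$. Hence

$$m-\bar N^+(t)=\bar O_{\bar N^-(t)}\le O_{\bar N^-(t)}\le O_{N^-(t)}=m-N^+(t).$$

*Step 2: $\bar N^-\le N^-$ at all times.*

Otherwise, let $t$ be the first time this fails and put $k=\bar N^-(t)$, so that $\bar x(t)=\bar\gamma_k$. For $s<t$, Step 1 gives $N^+(s)\le\bar N^+(s)$. Moreover $\bar N^+(s)\le m-k$, because $k$ nulls lose. Therefore

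$$\frac{\gamma_{m+1-N^+(s)}}{\gamma_k}\ge\prod_{i=k}^{m-\bar N^+(s)}\frac1{\xi_i}\ge\frac{\bar\gamma_{m+1-\bar N^+(s)}}{\bar\gamma_k}.$$

By (4), $x(t)/\gamma_k\ge\bar x(t)/\bar\gamma_k=1$. By (6), $N^-(t)\ge k$, a contradiction.

For a nonnull $j$, lowering $u_j$ can only increase its win indicator and decrease its loss indicator at each time. Thus $\bar T^+\ge T^+$ and $\bar T^-\le T^-$, and (2) gives $\bar R\ge R$. ∎

**Lemma B4.** Suppose $\mathbf Z$ is PRDS on $\mathcal H_a$. Let $k(r)\in\{1,\dots,m+1\}$ and $c(r)>0$ be deterministic and nondecreasing in $r\ge1$. For every $j\in\mathcal H_a$,

$$\mathbb E\left[\frac{\mathbf 1\{U_j\le c(R)\gamma_{k(R)}\}}{c(R)k(R)};\ R\ge1\right]\le\frac1{m+1}.$$

*Proof.* We extend the telescoping argument of Benjamini and Yekutieli (2001). Put $a_r=c(r)\gamma_{k(r)}$ and

$$\psi_r(a,\xi)=\mathbb P(R\ge r\mid U_j\le a,\xi).$$

By Lemma B3, PRDS and independence, $\psi_r$ is nonincreasing in $a$ and nondecreasing in $\xi$. Since $\mathbb P(U_j\le a)\le a$, the left side multiplied by $m+1$ is at most

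$$\sum_{r=1}^p\mathbb E\big[w_{k(r)}\{\psi_r(a_r,\xi)-\psi_{r+1}(a_r,\xi)\}\big].\tag{8}$$

We have

$$\mathbb E[w_{k(r)}\psi_{r+1}(a_r,\xi)]\ge\mathbb E[w_{k(r)}\psi_{r+1}(a_{r+1},\xi)]\ge\mathbb E[w_{k(r+1)}\psi_{r+1}(a_{r+1},\xi)].$$

The first inequality uses $a_r\le a_{r+1}$. For the second, condition on $(\xi_l)_{l\ge k(r+1)}$, which fixes $a_{r+1}$. Both factors are nondecreasing functions of the remaining independent ratios, so their covariance is nonnegative (Harris, 1960). Then apply (7).

The sum (8) therefore telescopes to at most $\mathbb E w_{k(1)}=1$. ∎

The last lemma sharpens $(2-y)_+$ by using the constraint $\mathrm{FDP}\le1$. Put $\kappa=2/(1+q)$ and $g_*=q/(1+q)$. For $g>0$ define

$$\lambda=\lambda(g)=\frac{\kappa}{1-\min(g,g_*)}-1\in(0,1],$$

$$h_g(y)=\frac\kappa{1+\lambda}\Big(1+\lambda(1-y)_+-\frac{(y-1)_+}\lambda\Big)_+,\qquad y\ge0.$$

This function is nonincreasing in $y$, and $h_g(1)=1-\min(g,g_*)\ge1-g$.

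**Lemma B5.** Let $q\le\sqrt5-2$.

(a) For a distribution $F$ on $[0,1]$, put

$$\ell(t)=\int\min(u,t)\,dF(u),\qquad f(t)=\int_{[0,t]}(1-u)\,dF(u).$$

If $\ell(t)\le g$ and $f(t)\le g/q$, then $f(t)\le\int h_g(u/g)\,dF(u)$.

(b) There are numbers $c_z(g)>0$, for $0<z<1$, such that $g\,c_z(g)$ is nondecreasing in $g$ and

$$h_g(y)=\kappa\int_0^1\frac{\mathbf 1\{y\le c_z(g)\}}{c_z(g)}\,dz.$$

*Proof.* (a) Assume $\theta=F(t)>0$. Let $y=u/g$, with $u$ drawn from $F$ conditioned on $u\le t$. Put $A=\mathbb E(1-y)_+$ and $D=\mathbb E(y-1)_+$. Since $g\,\mathbb Ey\le\ell(t)\le g$, we have $A-D=1-\mathbb Ey\in[0,1]$. Also,

$$f(t)=\theta\{1-g+g(A-D)\},\qquad\int h_g(u/g)\,dF\ge\frac{\theta\kappa}{1+\lambda}\Big(1+\lambda A-\frac D\lambda\Big).\tag{9}$$

If $g\ge g_*$, then $\lambda=1$. It suffices that $1-g+gs\le(1-g_*)(1+s)$ for $s\in[0,1]$, and this holds at both endpoints.

Now let $g<g_*$, and put $\sigma=g/\{q(1-g)\}<1$. From $\theta(1-g)\le f(t)\le g/q$ we get $\theta\le\sigma$. If $D>0$, then $t/g\ge1+D$, so

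$$1\ge\ell(t)/g\ge\theta(1-A+D)+(1-\theta)(1+D)=1-\theta A+D.$$

Thus $D\le\sigma A$, which also holds if $D=0$.

Since $\kappa/(1+\lambda)=1-g$, (9) reduces the claim to $(\lambda-q\sigma)A\ge(1/\lambda-q\sigma)D$. As $D\le\sigma A$, it suffices that

$$\lambda^2-\sigma-q\sigma(1-\sigma)\lambda\ge0.$$

Here $\lambda=1-2q(1-\sigma)/(1+q)$. Using $\lambda^2\ge2\lambda-1$ and $\sigma\lambda\le1$, the left side is at least

$$(1-\sigma)\Big(1-\frac{4q}{1+q}-q\Big).$$

This is nonnegative because $q^2+4q\le1$.

(b) Take

$$c_z^2=(1+\lambda)\min\{2z/\lambda,\ 1-\lambda+2\lambda z\}.$$

As $z$ runs over $(0,1)$, $c_z$ increases from 0 to $1+\lambda$. The first branch applies when $c_z\le1$ and the second when $c_z\ge1$. On these two ranges, $c^{-1}dz/dc$ equals $\lambda/(1+\lambda)$ and $1/\{\lambda(1+\lambda)\}$ respectively. These values equal $-h_g'(c)/\kappa$, which proves the integral formula.

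The product $\lambda c_z$ is nondecreasing in $\lambda$. This is immediate on the first branch. On the second, $c_z\ge1$ and $\partial_\lambda c_z^2\ge-2\lambda$, so $\partial_\lambda(\lambda^2c_z^2)\ge2\lambda-2\lambda^3\ge0$.

For $g<g_*$, the derivative of $g/\lambda=g(1-g)/(\kappa-1+g)$ has the sign of $(1-2g)(\kappa-1)-g^2$. This is positive, because $g<1/5$ and $\kappa-1>3/5$. For $g\ge g_*$, $g/\lambda=g$. Since $\lambda(g)$ is continuous and nondecreasing, $g\,c_z=(g/\lambda)(\lambda c_z)$ is nondecreasing in $g$. ∎

### B.2: Proof of Theorem 1

Use Lemma B2 and the identity $(2-y)_+=\int_0^2\mathbf 1\{y\le c\}\,dc$. Apply Lemma B4 with constant $c$ and $k(r)=1\vee\min(\lfloor qr\rfloor,m+1)$. This gives

$$\mathrm{FDR}_a\le q\sum_{j\in\mathcal H_a}\int_0^2\mathbb E\Big[\frac{\mathbf 1\{U_j\le c\gamma_K\}}K;\ R\ge1\Big]dc\le\frac{qm}{m+1}\int_0^2c\,dc=\frac{2qm}{m+1}.\qquad∎$$

### B.3: Proof of Theorem 2

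The lower bound follows from Setting 2 by letting $a\uparrow2q/(1+q)$.

For the upper bound, fix $\delta\in(0,1)$ and put $\varepsilon=q\delta/20$ and $\eta=\delta\varepsilon/2$. Take $m\ge1/\varepsilon$ and $k_0=\lceil\varepsilon m\rceil$, so that $\varepsilon\le k_0/m\le2\varepsilon$.

Let $F$ be the empirical distribution of the null $U_j$, with $f$ and $\ell$ as in Lemma B5. Let $\mathcal E$ be the event that

$$\sup_t|N^+(t)/m-f(t)|\le\eta,\qquad\sup_t|N^-(t)/m-\ell(t)|\le\eta,\qquad\max_{k\le m}|\gamma_k-k/m|\le\eta.$$

Given $\mathbf U$, the original processes $N^\pm/m$ are averages of independent nondecreasing indicator processes, with means $f$ and $\ell$. The Glivenko–Cantelli bracketing argument uses $O(1/\eta)$ points and their left limits, at each of which the variance is at most $1/(4m)$. The same argument applies to the uniform sample defining $\gamma$. With Lemma B1, this shows that $\mathbb P(\mathcal E^c)\to0$ uniformly over all models.

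On $\{R\ge1\}$ define

$$K=\min(\lfloor qR\rfloor,k_0),\qquad g=(1+\delta)\frac{\max(qR,k_0)}m,\qquad d=(1+\delta)\frac{gm}{k_0},$$

$$\Psi=\frac1{dK}\sum_{j\in\mathcal H_a}h_g\Big(\frac{U_j}{d\gamma_K}\Big),$$

and set $\Psi=0$ otherwise. By Lemma B5(b), $d\,c_z(g)$ is a nondecreasing function of $R$. Applying Lemma B4 for each $z$ and integrating gives $\mathbb E\Psi\le\kappa$. We now bound the FDP on $\mathcal E\cap\{R\ge1\}$.

*Case 1: $qR\ge k_0$.* By (3),

$$\ell(\tau)\le qR/m+\eta\le g,\qquad f(\tau)\le R/m+\eta\le g/q.$$

Also $K=k_0$ and $m\gamma_K/k_0\ge1-\delta/2\ge1/(1+\delta)$, so $d\gamma_K\ge g$. Lemma B5(a) gives $\Psi\ge f(\tau)/\{(1+\delta)g\}$. Hence

$$\mathrm{FDP}\le\frac{m\{f(\tau)+\eta\}}R\le(1+\delta)^2q\Psi+\delta.$$

*Case 2: $qR<k_0$.* Now $d=(1+\delta)^2$, $g\le4\varepsilon$ and $N^+(\tau)/m\le2\varepsilon/q$. By (3) and (6), $x(\tau)<\gamma_K$. For $t\le\tau$, (5) gives

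$$v(t)\ge\gamma_{m+1-N^+(\tau)}-\gamma_K\ge1-\frac{2\varepsilon}q-2\varepsilon-2\eta\ge\frac1{1+\delta}.$$

Thus $\tau\le(1+\delta)x(\tau)\le d\gamma_K$. Each false discovery contributes at least $h_g(1)\ge1-g\ge1/(1+\delta)$ to the sum defining $\Psi$. Hence

$$\mathrm{FDP}\le qN^+(\tau)/K\le(1+\delta)^3q\Psi.$$

Combining the cases,

$$\mathrm{FDR}_a\le(1+\delta)^3q\kappa+\delta+\mathbb P(\mathcal E^c).$$

Take the supremum over models, let $m\to\infty$, and then let $\delta\to0$. ∎

### B.4: Proof of Theorem 3

(a) We follow the linking argument of Su (2018). Let $\Theta=\max_tN^+(t)/\{1+N^-(t)\}$. For $y>1$, the event $\Theta\ge y$ occurs exactly when the marginal filter at level $1/y$, run on the nulls alone, selects something. Theorem 1 gives $\mathbb P(\Theta\ge y)\le2/y$. By (3), $\mathrm{FDP}\le\min(1,q\Theta)$, so

$$\mathrm{FDR}_a\le\int_0^1\min(1,2q/s)\,ds=2q\Big(1+\log\frac1{2q}\Big).$$

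(b) *Upper bounds.* Lemma B2 uses no dependence assumption. Each null $U_j$ is uniform and independent of $\gamma$, so

$$\mathrm{FDR}_a\le qm\int_0^1\mathbb E\max_{k\le m+1}\frac{(2-u/\gamma_k)_+}k\,du.\tag{10}$$

The maximum is at most $\int_0^2\sum_kk^{-1}\mathbf 1\{c\gamma_{k-1}<u\le c\gamma_k\}\,dc$. Every spacing has mean $1/(m+1)$. Thus (10) is at most

$$\frac{2qm}{m+1}\sum_{k=1}^{m+1}\frac1k\le2q\sum_{k=1}^m\frac1k.$$

For the other bound, write the right side of (10) as $q\int_0^m\phi(z)\,dz$, where

$$\phi(z)=\mathbb E\max_k\frac1k\Big(2-\frac z{m\gamma_k}\Big)_+\le2.$$

Since $(2-y)_+\le1/y$, the $k$th term is at most $w_k/z$. We have $\operatorname{Var}(w_k)\le1/k$, so (7) and Doob's $L^2$ inequality give

$$\mathbb E\max_{k\ge z/4}w_k\le1+4/\sqrt z.$$

A term with $k<z/4$ is nonzero only if fewer than $z/4$ of the $m$ uniforms fall below $z/(2m)$. By Chernoff's bound, this has probability at most $e^{-z/16}$. Therefore

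$$\phi(z)\le z^{-1}+4z^{-3/2}+2e^{-z/16}.$$

Using $\phi\le2$ on $(0,1)$ gives $\int_0^m\phi\le2+\log m+8+32$.

*Lower bound.* We adapt the multiscale construction of Guo and Rao (2008). Let $p=m$, fix $\varepsilon\in(0,1)$, and put

$$a_i=\frac{(1+\varepsilon)^i\log m}m,\qquad m_i=\Big\lceil\frac{(1+\varepsilon)ma_i}q\Big\rceil,\qquad I=\Big\lfloor\frac{(1-\varepsilon)\min(\zeta,1)}{q\varepsilon}\Big\rfloor.$$

Then $a_I\le m^{-\varepsilon+o(1)}$, so $m_i\le m$ for all $i\le I$ when $m$ is large. The numbers $P_i=m(a_i-a_{i-1})/m_i$ satisfy

$$\sum_{i=1}^IP_i\longrightarrow\frac{1-\varepsilon}{(1+\varepsilon)^2}\min(\zeta,1)<1.$$

With probability $P_i$, choose a uniformly random set of $m_i$ coordinates and draw their values uniformly from $(a_{i-1},a_i]$. With the remaining probability, choose none. Draw every unchosen value uniformly from $(0,1)\setminus(a_0,a_I]$. Each $U_j$ is then uniform.

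In state $i$, $N^-(a_i)$ is stochastically at most $\mathrm{Bin}(m,a_i)$, whose mean is at least $\log m$. Also, $N^+(a_i)$ is stochastically at least $\mathrm{Bin}(m_i,1-a_i)$. By Chebyshev's inequality, $1+N^-(a_i)\le qN^+(a_i)$ with probability tending to one, uniformly in $i$. Hence $\mathrm{FDR}_a\ge\sum_iP_i-o(1)$. Letting $\varepsilon\to0$ matches the upper bound $\min(\zeta,1)$. ∎

### B.5: Proof of Theorem 4

The output $\widehat S$ is either $\widehat S_a\subseteq S^+$ or empty. By Step 4,

$$\frac{|\widehat S\cap\mathcal H|}{|\widehat S|\vee1}\le\frac{|\widehat S_a\cap\mathcal H_a|}{|\widehat S_a|\vee1}+q_b\,\frac{|S^+\cap\mathcal H_b|}{1+|S^-|}.$$

By (1), the second term has expectation at most $q_b$. Given the first part of the data and its knockoffs, $S^+$ is fixed and the law of the path-a scores is unchanged. Assumption 1 and the dependence conditions pass to the subvector indexed by $S^+$. Theorem 1, or the relevant part of Theorem 3, therefore bounds the conditional expectation of the first term. Taking expectations completes the proof. ∎
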